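# SOLVING SPARSE ILL-CONDITIONED LINEAR SYSTEMS COMPONENTWISE: REGULARIZATION IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x=Sw$, where $S$ is a product of $p$ alternating factors $A^*$ and $A$, and $\|w\|\le1$. In the Euclidean norm, regularization recovers $x$ from data $y\approx Ax$ of accuracy $\Delta$ with an error $O(\Delta^{p/(p+1)})$, whatever the matrix. We determine what remains of this when all vectors are measured in the maximum norm. The results concern the best method and the worst matrix with $\|A\|_2\le1$ in a sparsity class, and are sharp up to factors independent of the size of the system.

For $p=1$ and any sparsity graph of bounded degree, the error is given by the Green function of the graph. For matrices with a bounded stencil on a $d$-dimensional grid, it has order $\Delta^{(p-d/2)/(p+1)}$ if $2p>d$, order $|\log\Delta|^{-1/2}$ if $2p=d$, and order one if $2p<d$. For convolutions with a bounded stencil, the loss in $p$ is $\min(p,(d-1)/2)$. For $d=2$ and $p=1$, Tikhonov regularization can have an error of order one for all values of its parameter, although an average of polynomial filters converges uniformly.

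**Key words.** regularization, ill-conditioned, maximum norm, sparse matrices, Tikhonov regularization, deconvolution, Green function, error bounds

**AMS subject classifications.** primary 65F22; secondary 65F50, 65J20

## 1. Introduction

When an ill-conditioned or singular system $Ax\approx y$ with $A\in\mathbb R^{m\times n}$ is solved by regularization, one is often interested in individual components of $x$, such as the intensity of a pixel. What is known about the data is frequently componentwise too, for example the number of correct digits in each measurement. The natural norm is then the maximum norm. Converting Euclidean error bounds to this norm costs the square root of the size of the system, which makes them useless for large problems.

Neumaier [12] describes regularization in a way that makes sense in every norm. Smoothness of order $p\ge1$ is expressed by the *smoothing matrix*

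$$S=\begin{cases}(A^*A)^{p/2}&\text{for even }p,\\ (A^*A)^{(p-1)/2}A^*&\text{for odd }p,\end{cases}\tag{1}$$

and, after normalization, the assumptions on the problem are

$$x=Sw,\qquad \|w\|\le1,\qquad \|Ax-y\|\le\Delta.\tag{2}$$

If approximate inverses $C_h$ satisfy

$$\|C_h\|\le\gamma_1/h,\qquad \|(I-C_hA)S\|\le\gamma_2h^p,\tag{3}$$

then $\|x-C_hy\|\le\gamma_1\Delta/h+\gamma_2h^p$ (Theorem 4.1 of [12]). The choice $h=\Delta^{1/(p+1)}$ gives the order $\Delta^{p/(p+1)}$.

Neumaier points out that this holds for arbitrary norms, and compares the result with the pointwise bounds for numerical differentiation. However, he constructs the $C_h$ only for the Euclidean norm. We therefore ask: *which sparse systems can be regularized componentwise, with constants independent of their size, and to what accuracy?*

The answer depends on the geometry of the sparsity pattern, which plays no role in the Euclidean theory. Table 1 shows the most common cases.

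**Table 1.** *Order of the best attainable maximum norm error, for the worst matrix with a bounded stencil and $\|A\|_2\le1$*

| class | $p$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| convolutions | 1 | $\Delta^{1/2}$ | $\Delta^{1/4}$ | $1$ |
| convolutions | 2 | $\Delta^{2/3}$ | $\Delta^{1/2}$ | $\Delta^{1/3}$ |
| variable coefficients | 1 | $\Delta^{1/4}$ | $(\log\frac1\Delta)^{-1/2}$ | $1$ |
| variable coefficients | 2 | $\Delta^{1/2}$ | $\Delta^{1/3}$ | $\Delta^{1/6}$ |

Uniform convergence of regularized solutions has been studied for fixed operators; see Groetsch [7] and Alaifari et al. [1]. Rates in Besov norms, under assumptions on the mapping properties of the operator, are given by Weidling et al. [17]. Here we assume nothing about $A$ beyond its norm and its pattern (and, in the last section, shift invariance).

The closest results come from two other areas. The first is the conversion of Euclidean bounds for local operators to other norms. Jensen & Nakamura [9] obtain a loss of $d/2$ powers for resolvents of Schrödinger operators, and Shin & Sun [14] treat stability and inversion of matrices on graphs of polynomial growth. Such estimates concern particular operators. They do not limit what other methods can achieve, and they give no convergence when $2p=d$.

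The second area is spectral synthesis. The work of Schwartz [13], Herz [8] and Varopoulos [16] on spheres contains the threshold $(d-1)/2$ for convolutions with exact data. I have not found in the literature the characterization by the Green function, the sharp rates for variable coefficients, or the failure of Tikhonov's method. Borrowed techniques are credited where they are used.

Section 2 expresses the best attainable accuracy as an extremal problem. Section 3 solves it for $p=1$ and arbitrary sparsity graphs of bounded degree, and relates regularization to the recurrence of random walks.

Section 4 gives an explicit method and an error bound for all $p$. In Section 5 we show that on grids no method, linear or not, has a better order. Section 6 examines Tikhonov regularization and its iterated version. Finally, Section 7 treats deconvolution.

## 2. The best attainable accuracy

From now on, $\|\cdot\|$ without an index is the maximum norm or the associated row sum norm, in particular in (2). We always assume $\|A\|_2\le1$ and $0<\Delta\le\frac12$, and put

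$$\hat h=\Delta^{1/(p+1)}.$$

A *method* is any map $y\mapsto\hat x$. It may depend on $A$, $p$ and $\Delta$. Its accuracy is limited by the number

$$\omega_p(A,\Delta)=\max\{\|Sw\| : \|w\|\le1,\ \|ASw\|\le\Delta\}.\tag{4}$$

The following is a standard fact of optimal recovery; cf. Micchelli & Rivlin [11].

**Proposition 2.1.** *For every method there are $x,y$ satisfying (2) with $\|x-\hat x\|\ge\omega_p(A,\Delta)$. Conversely, there is a matrix $C$ such that (2) implies $\|x-Cy\|\le\omega_p(A,\Delta)$.*

*Proof.* If $w$ attains the maximum in (4), then $y=0$ is compatible with both $Sw$ and $-Sw$. This gives the first assertion.

For any $c\in\mathbb R^m$ we have $x_i-c^*y=(e_i-A^*c)^*Sw+c^*(Ax-y)$, so that (2) implies

$$|x_i-c^*y|\le\|S^*(e_i-A^*c)\|_1+\Delta\|c\|_1.\tag{5}$$

By linear programming duality, the minimum of the right hand side is the maximum of $(Sw)_i$ under the constraints in (4). We take a minimizing $c^*$ as the $i$th row of $C$. □

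All lower bounds for $\omega_p$ will be obtained by inserting some $w\ne0$ into

$$\omega_p(A,\Delta)\ge\frac{\|Sw\|}{\max(\|w\|,\ \|ASw\|/\Delta)}.\tag{6}$$

## 3. Sparsity graphs and random walks

Let $\Gamma$ be a graph on the row indices $1,\dots,m$. We denote by $\mathcal A(\Gamma)$ the set of matrices with $m$ rows, any number of columns and $\|A\|_2\le1$, in which two different equations share an unknown only if they are adjacent in $\Gamma$. The *Laplacian* $L$ and the *Green function* $G$ are the symmetric matrices defined by

$$\zeta^*L\zeta=\sum_{\text{edges }\{k,l\}}(\zeta_k-\zeta_l)^2,\qquad G=(L+\Delta I)^{-1}.$$

**Theorem 3.1.** *If all degrees in $\Gamma$ are at most $\kappa$ then*

$$\frac1{2\sqrt{3\kappa+1}}\,\max_iG_{ii}^{-1/2}\ \le\ \sup_{A\in\mathcal A(\Gamma)}\omega_1(A,\Delta)\ \le\ 2\max_iG_{ii}^{-1/2}.$$

*Proof.* Fix a vertex $i$ and put $\beta=G_{ii}^{-1/2}$. The unique minimizer of $Q(\zeta)=\zeta^*(L+\Delta I)\zeta$ subject to $\zeta_i=1$ is $\zeta=\beta^2Ge_i$, and

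$$Q(\zeta)=\beta^2,\qquad L\zeta=\beta^2e_i-\Delta\zeta.\tag{7}$$

Truncating the components to $[0,1]$ does not increase $Q$, so $0\le\zeta_k\le1$ for all $k$. Moreover, $\beta^2\le Q(e_i)\le\kappa+1$.

For the upper bound, let $A\in\mathcal A(\Gamma)$ and $M=AA^*$, and suppose that $\|w\|\le1$ and $\|Mw\|\le\Delta$. With $Z=\operatorname{Diag}(\zeta_k)$, the identity $2\zeta_k\zeta_l=\zeta_k^2+\zeta_l^2-(\zeta_k-\zeta_l)^2$ gives

$$\|A^*Zw\|_2^2=\sum_k\zeta_k^2w_k(Mw)_k-\sum_{\text{edges }\{k,l\}}M_{kl}(\zeta_k-\zeta_l)^2w_kw_l.\tag{8}$$

Since $|M_{kl}|\le1$, this is at most $Q(\zeta)=\beta^2$. Now let $j$ be a column with $A_{ij}\neq0$. Then

$$(A^*w)_j=(A^*Zw)_j+\sum_kA_{kj}(\zeta_i-\zeta_k)w_k.$$

Only neighbors of $i$ contribute to the sum. By the Cauchy–Schwarz inequality, its absolute value is at most $\|A_{:j}\|_2(\zeta^*L\zeta)^{1/2}\le\beta$. Hence $|(A^*w)_j|\le2\beta$. Every nonzero column is covered by some $i$, and the upper bound follows.

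For the lower bound, let $B$ be the oriented vertex-edge incidence matrix of $\Gamma$, so that $BB^*=L$. We append one column and define

$$A=(3\kappa+1)^{-1/2}(B,\ \beta e_i),\qquad w_k=1-\tfrac12\zeta_k.$$

Since $\|L\|_2+\beta^2\le3\kappa+1$, we have $A\in\mathcal A(\Gamma)$. Clearly $\|w\|\le1$, and (7) gives

$$(L+\beta^2e_ie_i^*)w=-\tfrac12L\zeta+\tfrac12\beta^2e_i=\tfrac12\Delta\zeta.$$

Thus $\|AA^*w\|\le\Delta$. The last component of $A^*w$ is $\beta/(2\sqrt{3\kappa+1})$. □

Formula (8) is the localization formula from the theory of Schrödinger operators [6]. Its use here resembles the cutoff proofs of Liouville theorems, as in Berestycki et al. [2].

For an infinite graph, let $\mathcal A(\Gamma)$ be the union of the classes belonging to its finite induced subgraphs.

**Corollary 3.2.** *Let $\Gamma$ be an infinite, connected, vertex-transitive graph of finite degree. Then $\sup_{A\in\mathcal A(\Gamma)}\omega_1(A,\Delta)\to0$ as $\Delta\to0$ if and only if the simple random walk on $\Gamma$ is recurrent.*

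*Proof.* As finite subgraphs exhaust $\Gamma$, the minima $\beta^2$ in (7) increase. They are bounded by the corresponding minimum for $\Gamma$, which is $1/G_{ii}$ with $G$ formed on $\ell^2(\Gamma)$. A subsequence of the minimizers converges pointwise, so Fatou's lemma shows that the limit equals $1/G_{ii}$. Thus Theorem 3.1 holds for $\Gamma$, with $G_{ii}$ independent of $i$.

Finally, $G_{ii}=\int_0^\infty e^{-\Delta t}(e^{-tL})_{ii}\,dt$ tends to the expected time that the continuous time walk started at $i$ spends at $i$. This time is infinite precisely in the recurrent case. □

By Pólya's theorem, componentwise regularization with $p=1$ is therefore uniformly possible on the lattices $\mathbb Z$ and $\mathbb Z^2$, but not on $\mathbb Z^3$.

For a finite connected graph whose Laplacian has smallest positive eigenvalue $\lambda$, the spectral decomposition gives

$$\frac1{m\Delta}\le G_{ii}\le\frac1{m\Delta}+\frac1\lambda.$$

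On expander graphs, the error thus has the order $\min(1,\sqrt{m\Delta})$. In this case the factor $\sqrt m$ from the naive conversion of norms cannot be avoided.

## 4. Averaging polynomial filters

For general $p$ we use the bipartite graph of $A$, in which row $k$ and column $j$ are adjacent if $A_{kj}\ne0$. Let $V(r)$ be an upper bound for the number of vertices within distance $r$ of any column.

We need polynomial filters of the kind used in semi-iterative methods; cf. Brakhage [4]. For odd $q$ and $\sigma=\sin\vartheta\in[0,1]$, the expression

$$g_q(\sigma)=\frac{\sin q\vartheta}{q\sin\vartheta}=\frac1q\sum_{|k|<q/2}\cos2k\vartheta$$

is an even polynomial in $\sigma$ of degree $q-1$. It satisfies

$$|g_q(\sigma)|\le\min\Big(1,\frac1{q\sigma}\Big),\qquad 0\le1-g_q(\sigma)=\frac2q\sum_{|k|<q/2}\sin^2k\vartheta\le\frac{q\sigma}2,\tag{9}$$

where we used $\sin^2k\vartheta\le|k|\sigma$. We define polynomials $r_q,\varphi_q$ and approximate inverses $C^{(q)}$ by

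$$r_q(\sigma^2)=g_q(\sigma)^{p+1},\qquad \varphi_q(t)=\frac{1-r_q(t)}t,\qquad C^{(q)}=\varphi_q(A^*A)A^*.$$

Here $1/q$ plays the role of the regularization parameter.

**Theorem 4.1.** *Let $q$ run over the numbers $1,3,9,\dots$ not exceeding $1/\hat h$, and put*

$$v_q=V((p+1)q),\qquad K=\sum_q\frac{q^{2p}}{v_q},\qquad \hat x=\frac1K\sum_q\frac{q^{2p}}{v_q}\,C^{(q)}y.\tag{10}$$

*Then (2) implies $\|x-\hat x\|\le(p+2)K^{-1/2}$.*

*Proof.* Fix $i$. The $i$th row of $C^{(q)}$ is $c^*$, where $c=A\varphi_q(A^*A)e_i$, and we have $e_i-A^*c=r_q(A^*A)e_i$.

Both $c$ and $S^*r_q(A^*A)e_i$ are linear combinations of vectors obtained from $e_i$ by fewer than $(p+1)q$ multiplications with $A$ or $A^*$. Hence they have at most $v_q$ nonzero entries. By (9), $\|c\|_2\le(p+1)q/2$. Therefore (5) gives

$$|(x-C^{(q)}y)_i|\le\frac{\sqrt{v_q}}{q^p}\Big(s_q+\frac{p+1}2q^{p+1}\Delta\Big),\qquad s_q=q^p\|S^*r_q(A^*A)e_i\|_2.\tag{11}$$

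Again by (9), we have for $0<\sigma\le1$

$$\sum_q(q\sigma)^{2p}r_q(\sigma^2)^2\le\sum_q\min\Big(q\sigma,\frac1{q\sigma}\Big)^2\le\frac94,$$

and the left hand side vanishes for $\sigma=0$. Since $SS^*=(A^*A)^p$, expanding $e_i$ in eigenvectors of $A^*A$ yields $\sum s_q^2\le9/4$. Moreover, $\sum(q^{p+1}\Delta)^2\le81/80$.

We average (11) with the weights from (10) and apply the Cauchy–Schwarz inequality. This gives

$$|(x-\hat x)_i|\le K^{-1/2}\Big(\frac32+\frac{p+1}2\sqrt{\frac{81}{80}}\Big)\le(p+2)K^{-1/2}.\qquad\square$$

The bound on $\sum s_q^2$ is the reason for averaging. A given component can have a large $s_q$ only for a few values of $q$, but these values may differ from one component to the next.

## 5. Matrices on grids

Fix an integer $b\ge1$. Let $\mathcal G_d$ be the set of square matrices with $\|A\|_2\le1$ whose rows and columns are indexed by a finite subset of $\mathbb Z^d$, and which satisfy $A_{kk'}=0$ for $\|k-k'\|>b$. Examples are band matrices ($d=1$) and spatially varying blurs of images ($d=2$).

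We write $X\lesssim Y$ if $X\le cY$ with a constant depending only on $p$, $d$, $b$ and, later, the number $l$ of Tikhonov steps. If also $Y\lesssim X$, we write $X\asymp Y$.

**Theorem 5.1.** *For all integers $p,d\ge1$ and $0<\Delta\le\frac12$,*

$$\sup_{A\in\mathcal G_d}\omega_p(A,\Delta)\asymp\begin{cases}\Delta^{(p-d/2)/(p+1)}&\text{if }2p>d,\\ |\log\Delta|^{-1/2}&\text{if }2p=d,\\ 1&\text{if }2p<d.\end{cases}$$

*These orders are attained by the method (10) with $V(r)=2(2br+1)^d$.*

For the lower bounds, we first reduce the grid to a half line. Let $\Omega_r$ be the set of $k\in\mathbb Z^d$ with nonnegative components of sum $r$. We call it the $r$th *level*. It has

$$N_r=\binom{r+d-1}{d-1}\asymp(r+1)^{d-1}$$

elements. Let $u_r$ be the vector with entries $N_r^{-1/2}$ on $\Omega_r$ and zero elsewhere.

Given positive numbers $\mu_0,\mu_1,\dots$, we associate with a sequence $f=(f_r)_{r\ge0}$ the vector $[f]$ and the sequence $Df$ defined by

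$$[f]=\sum_r\sqrt{\mu_r}\,f_ru_r,\qquad (Df)_r=\frac{f_{r+1}-f_{r-1}}{\mu_r}\quad(f_{-1}=0).$$

Thus

$$\|[f]\|\asymp\max_r\ (r+1)^{-(d-1)/2}\sqrt{\mu_r}\,|f_r|.\tag{12}$$

**Proposition 5.2.** *Suppose that $\beta_r:=(\mu_r\mu_{r+1})^{-1/2}\le1$ for all $r$. Then there is an infinite skew-symmetric matrix $A$ on $\bigcup\Omega_r$, coupling only nearest neighbors, such that $\|A\|_2\le1$ and $2A[f]=[Df]$ for all $f$.*

*Proof.* Let $B_r$ be the $N_{r+1}\times N_r$ matrix whose nonzero entries are

$$(B_r)_{k+e_\nu,k}=\frac{k_\nu+1}{\sqrt{(r+1)(r+d)}}\qquad(k\in\Omega_r,\ \nu=1,\dots,d).$$

Up to a factor, these are the transition probabilities of Pólya's urn. All column sums equal $\sqrt{(r+d)/(r+1)}=\sqrt{N_{r+1}/N_r}$, and all row sums equal the reciprocal of this number. Hence

$$\|B_r\|_2\le1,\qquad B_ru_r=u_{r+1},\qquad B_r^*u_{r+1}=u_r.$$

Let $U$ have the blocks $\beta_rB_r^*$ in the positions $(r,r+1)$ and zeros elsewhere, and put $A=\frac12(U-U^*)$. Then $\|A\|_2\le\|U\|_2\le1$. The coefficient of $u_r$ in $2A[f]$ is

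$$\beta_r\sqrt{\mu_{r+1}}f_{r+1}-\beta_{r-1}\sqrt{\mu_{r-1}}f_{r-1}=\sqrt{\mu_r}(Df)_r,\tag{13}$$

where the second term is absent for $r=0$. □

*Proof of Theorem 5.1.* With the stated $V$ we have $K\asymp\sum_qq^{2p-d}$. In the three cases, this is at least a constant multiple of $\hat h^{d-2p}$, $|\log\Delta|$ and $1$, respectively. Theorem 4.1 now gives the upper bounds.

For the lower bounds we cut off a Jordan chain of $D$. Let $f^0_r=1$ for even $r$ and $f^0_r=0$ for odd $r$, and define

$$f^j_r=\sum_{0\le s<r,\ r-s\text{ odd}}\mu_sf_s^{j-1}\qquad(j\ge1).\tag{14}$$

Then $Df^0=0$, and for $j\ge1$ we have $Df^j=f^{j-1}$ and $f^j_0=0$.

Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For an integer $R\ge4p+4$ we put

$$\chi_r=\chi(r/R),\qquad g_r=\chi_rf^p_r,\qquad w=[g].$$

We restrict the matrix of Proposition 5.2 to the levels $r\le3R$. This gives a matrix $A\in\mathcal G_d$ and does not change $A^jw$ for $j\le p+1$. Since $A^*=-A$, we have $S=\pm A^p$. Since $g_r=f_r^p$ for $r\le R$, we have $(D^pg)_0=1$, and therefore

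$$\|Sw\|\ge2^{-p}\sqrt{\mu_0}.\tag{15}$$

For the same reason, $(D^{p+1}g)_r=0$ for $r<3R/4$. It remains to choose $R$ and the $\mu_r$, and to bound $\|w\|$ and $\|ASw\|$.

*The case $2p\neq d$.* We take $R=\lceil(4p+4)/\hat h\rceil$, $\mu_0=T\in[1,R]$, and $\mu_r=1$ for $r\ge1$. Induction in (14) gives $0\le f^j_r\le(T+r)r^{j-1}$ for $j,r\ge1$. By (12),

$$\|w\|\lesssim\max_{1\le r\le2R}(T+r)\,r^{p-1-(d-1)/2}.\tag{16}$$

Away from $r=0$, the operator $D$ is the central difference $(\delta f)_r=f_{r+1}-f_{r-1}$. For $3R/4\le r\le3R$, the product rule for differences gives

$$(D^{p+1}g)_r=\sum_{j=1}^{p+1}\binom{p+1}j(\delta^j\chi)_{r+p+1-j}\,f^{j-1}_{r-j}.$$

Each term is $O(R^{-j}R^{j-1})=O(1/R)$. Since $1/\Delta\asymp R^{p+1}$, we find from (12) that

$$\|ASw\|/\Delta\lesssim R^{p-(d-1)/2}.\tag{17}$$

If $2p<d$, then $p\le(d-1)/2$, and we choose $T=1$. Both (16) and (17) are then bounded, so (6) and (15) give $\omega_p\gtrsim1$.

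If $2p>d$, the exponent in (16) is nonnegative, and we choose $T=R$. Both (16) and (17) are then $O(R^{p-(d-1)/2})$. Hence

$$\omega_p\gtrsim R^{1/2}R^{(d-1)/2-p}\asymp\hat h^{\,p-d/2}.$$

*The case $2p=d$.* We take $R=\lceil(4p+4)/\Delta\rceil$, $T=\log3R$, and

$$\mu_0=T,\qquad \mu_r=r+1\ \ (r\text{ odd}),\qquad \mu_r=1/r\ \ (r\ge2\text{ even}).$$

Then $\mu_r\mu_{r+1}\ge1$. We claim that the numbers $F^j_r=\sqrt{\mu_r}f^j_r$ satisfy

$$F^j_r\lesssim T(r+1)^{j-1/2}\qquad(0\le j\le p,\ r\le3R).\tag{18}$$

This is clear for $j=0$. For $j=1$ only odd $r$ contribute, and $f^1_r\le T+\frac12+\frac14+\dots+\frac1{r-1}\le2T$. For $j\ge2$, the term $s=0$ in (14) vanishes, and in the other terms $\mu_r\mu_s\le2(r+1)/(s+1)$. By induction,

$$F^j_r=\sum_s\sqrt{\mu_r\mu_s}\,F_s^{j-1}\lesssim T\sqrt{r+1}\sum_{s<r}(s+1)^{j-2}\le T(r+1)^{j-1/2}.$$

This proves (18). Since $p-\frac12=\frac{d-1}2$, it follows that $\|w\|\lesssim T$.

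Next, (18) implies that for $r\ge R/2$,

$$\sqrt{\mu_r}(Dg)_r=\chi_{r+1}F_r^{p-1}+(\chi_{r+1}-\chi_{r-1})\beta_{r-1}F^p_{r-1}=O(TR^{p-3/2}).$$

By (13), each further application of $D$ at most doubles this bound and moves the lower end of its range of validity up by one level. Thus $\sqrt{\mu_r}(D^{p+1}g)_r=O(TR^{p-3/2})$ for $r\ge3R/4$, and (12) gives $\|ASw\|\lesssim T/R\le T\Delta$. Now (6) and (15) yield

$$\omega_p\gtrsim\sqrt T/T\asymp|\log\Delta|^{-1/2}.\qquad\square$$

The skew symmetry of the examples is only a convenience. If we multiply the columns of level $r$ by $(-1)^{\lfloor r/2\rfloor}$ and the rows of level $r$ by $(-1)^{\lfloor(r+1)/2\rfloor}$, then $\omega_p$ is unchanged and $A$ becomes symmetric with nonnegative entries.

## 6. Tikhonov regularization

By Proposition 5.2 of [12], $l$ steps of iterated Tikhonov regularization correspond to

$$C_h=\sum_{j=1}^lh^{2j-2}(A^*A+h^2I)^{-j}A^*,\qquad I-C_hA=h^{2l}(A^*A+h^2I)^{-l}.\tag{19}$$

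The next result is a discrete counterpart of the resolvent bound in [9]. It is proved by the weighting argument of Combes & Thomas [5].

**Proposition 6.1.** *If $A\in\mathcal G_d$, $p\le2l$ and $0<h\le1$, then (19) satisfies (3) with $\gamma_1,\gamma_2\lesssim h^{-d/2}$. In particular, for $2p>d$ the choice $h=\hat h$ attains the optimal order of Theorem 5.1.*

*Proof.* Put $M=\begin{pmatrix}0&A^*\\A&0\end{pmatrix}$. The matrices $hC_h$ and $h^{-p}(I-C_hA)S$ are blocks of the symmetric matrix $F(M/h)$, where

$$F(s)=\sum_{j=1}^l\frac s{(1+s^2)^j}\qquad\text{and}\qquad F(s)=\frac{s^p}{(1+s^2)^l},$$

respectively. By partial fractions, both functions are polynomials in $(s\pm\mathrm i)^{-1}$.

Let $e$ be a coordinate vector belonging to the grid point $k_0$. Let $W$ be diagonal with entries $\exp(\alpha\|k-k_0\|)$ on both copies of the grid. Each row and column of $WMW^{-1}-M$ has at most $(2b+1)^d$ nonzero entries, of absolute value at most $\exp(\alpha b)-1$. For a suitable $\alpha\asymp h$, the 2-norm of this matrix is therefore at most $h/2$.

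It follows that $\|W(M/h\pm\mathrm iI)^{-1}W^{-1}\|_2\le2$, and hence $\|WF(M/h)W^{-1}\|_2\lesssim1$. Since $We=e$, we obtain

$$\|F(M/h)e\|_1\le\Big(2\sum_{k\in\mathbb Z^d}\exp(-2\alpha\|k\|)\Big)^{1/2}\|WF(M/h)e\|_2\lesssim h^{-d/2}.\qquad\square$$

For $2p=d$ this gives no convergence. We now show that for images with the weakest smoothness assumption, the ordinary Tikhonov method really fails, however its parameter is chosen.

**Theorem 6.2.** *Let $d=2$ and $p=1$. There is an absolute constant $c>0$ such that for every $\Delta\in(0,\frac12]$ there are $A\in\mathcal G_2$ and $x,y$ satisfying (2) with*

$$\|x-(A^*A+h^2I)^{-1}A^*y\|\ge c\qquad\text{for all }h>0.$$

*Proof.* Finitely many problems can be placed side by side in $\mathbb Z^2$. The error for the combined problem is the largest of the individual errors. It therefore suffices to cover all $h>0$ by finitely many problems.

For $h\le\Delta$, the scalar problem $A=\Delta$, $x=0$, $y=\Delta$ has an error of at least $1/2$. For $h\ge1/2$, the scalar problem $A=x=y=1$ has an error of at least $1/5$.

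Now fix $h\in[\Delta,\frac12]$. Take the infinite matrix $A$ of Proposition 5.2 with $\mu_0=1/h$ and $\mu_r=1$ for $r\ge1$. Direct substitution shows that $(hI-A)[f]=u_0$ for

$$f_r=\frac{(-\theta)^r}{\sqrt h\,(1+\theta/2)},\qquad \theta=\sqrt{1+h^2}-h\in[1-h,1).$$

The row of $(I-C_hA)A^*$ belonging to the origin is the transpose of

$$z=h^2A(h^2I-A^2)^{-1}u_0.$$

We have $[f]=(hI+A)(h^2I-A^2)^{-1}u_0$, and $A$ interchanges even and odd levels. Hence $z$ is the part of $h^2[f]$ on the odd levels. Since $\|u_r\|_1=\sqrt{r+1}$,

$$\|z\|_1\ge\tfrac23h^{3/2}\sum_{r\text{ odd}}(1-h)^r\sqrt{r+1}\ge2c.$$

Here $c\in(0,\frac15]$ is an absolute constant, as one sees from the terms with $1/h\le r\le2/h$.

The finite sections of $A$ are skew-symmetric and converge strongly to $A$, so their resolvents at $\pm h$ converge strongly too. By Fatou's lemma, some finite section has $\|(I-C_hA)A^*\|>c$. Thus there is a problem satisfying (2), even with $y=Ax$, whose error at this $h$ exceeds $c$.

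By continuity, the same problem works in a neighborhood of $h$. Finitely many such neighborhoods cover $[\Delta,\frac12]$. □

On the same problems, the method (10) has an error $O(|\log\Delta|^{-1/2})$. For $2p=d$ its weights are all of the same order. Thus averaging over logarithmically spaced regularization parameters achieves what no rule for selecting a single Tikhonov parameter can.

## 7. Deconvolution

Let $\mathcal C_d$ be the set of periodic convolutions $(Ax)_k=\sum_ja_jx_{k-j}$ on grids $(\mathbb Z/N\mathbb Z)^d$ of any size. The kernel is assumed to be real, with $a_j=0$ for $\|j\|>b$ and $\sum|a_j|\le1$. Its *symbol* is $H(\theta)=\sum a_je^{\mathrm ij\cdot\theta}$.

**Theorem 7.1.** *With $\eta=\min(p,\frac{d-1}2)$ we have*

$$\sup_{A\in\mathcal C_d}\omega_p(A,\Delta)\asymp\Delta^{(p-\eta)/(p+1)}.$$

*If $p>\frac{d-1}2$, this order is attained by (19) with $2l\ge p$ and $h=\hat h$.*

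We need two known facts about rational functions. The second is essentially due to Boyd & Doyle [3].

**Proposition 7.2.** *Let $g$ be a quotient of polynomials of degree at most $\rho$, with $|g|\le1$ on the unit circle. Then its Fourier coefficients satisfy $|g_k|\le2\rho/|k|$ for $k\ne0$, and $\sum|g_k|\le4\rho+1$.*

*Proof.* On the circle, the real and imaginary parts of $g$ are constant or take each value at most $2\rho$ times. Hence $g$ has total variation at most $8\rho$, and partial integration gives the first bound.

The Hankel matrix $(g_{j+k+1})_{j,k\ge0}$ has 2-norm at most $1$ and, by Kronecker's theorem, rank at most $\rho$. Its singular values thus sum to at most $\rho$. The same bound then holds for the sum of absolute values along its diagonal, and along its first superdiagonal. This gives $\sum_{k>0}|g_k|\le2\rho$. Negative indices are treated in the same way. □

*Proof of Theorem 7.1.* We begin with the upper bound. Since $\omega_p\le\|S\|\le1$, it suffices to prove (3) with $\gamma_1,\gamma_2\lesssim h^{-(d-1)/2}$ for $h\le1$ and $2l\ge p$.

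With $\tilde H(\theta)=H(-\theta)$, the symbols of $hC_h$ and $h^{-p}(I-C_hA)S$ are

$$f=\sum_{j=1}^l\frac{h^{2j-1}\tilde H}{(h^2+H\tilde H)^j}\qquad\text{and}\qquad f=\frac{h^{2l-p}H^{\lfloor p/2\rfloor}\tilde H^{\lceil p/2\rceil}}{(h^2+H\tilde H)^l}.$$

The periodic kernels are obtained by periodizing the Fourier coefficients $f_k$. We must therefore show that $\sum_k|f_k|\lesssim h^{-(d-1)/2}$.

Let one variable $\theta_\nu$ be complex with $|\operatorname{Im}\theta_\nu|\le\alpha$, where $e^{b\alpha}-1=h/4$, and keep the others real. With $H_0=H(\operatorname{Re}\theta)$ we have $|H-H_0|\le h/4$ and $|\tilde H-\overline{H_0}|\le h/4$. Hence

$$|h^2+H\tilde H|\ge\tfrac12(h^2+|H_0|^2),$$

and so $|f|\lesssim1$. As a function of $z=e^{\mathrm i\theta_\nu}$, the symbol $f$ is rational of degree at most $4bl$. For $d=1$, the second bound of Proposition 7.2 finishes the argument.

For $d\ge2$ we proceed as in estimates of Lebesgue constants; cf. Liflyand [10]. We apply the first bound of Proposition 7.2 on the circles $|z|=e^{\pm\alpha}$. It shows that the $j$th Fourier coefficient of $f$ with respect to $\theta_\nu$ is $O(e^{-\alpha|j|}/|j|)$, uniformly in the other variables. By Parseval's identity,

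$$\Big(\sum_{k:\,k_\nu=j}|f_k|^2\Big)^{1/2}\lesssim e^{-\alpha|j|}/|j|\qquad(j\ne0).$$

There are $(2|j|+1)^{d-1}$ indices $k$ with $k_\nu=j$ and $\|k\|=|j|$. The Cauchy–Schwarz inequality and summation over $\nu$ and $j$ give

$$\sum_k|f_k|\lesssim1+\sum_{j\ge1}j^{(d-3)/2}e^{-\alpha j}\lesssim h^{-(d-1)/2}.$$

We turn to the lower bound, with $h=\hat h$. For $d=1$ it follows from $A=hI$. For $d\ge2$ we use a quantitative version of the construction in [13, 16]. Consider the nearest neighbor blur with symbol

$$H(\theta)=\frac{d-\frac12+\sum_\nu\cos\theta_\nu}{2d-\frac12}.$$

It is symmetric, so $S=A^p$. For $|E|\le E_0:=1/(8d)$, the surface $H=E$ in $[0,2\pi]^d$ lies in the region where all $\cos\theta_\nu<0$. There the Hessian of $H$ is positive definite, and the surface avoids the only critical point. It is therefore smooth and compact, with nonvanishing Gaussian curvature.

The Fourier transform of a smooth density on such a surface is $O((1+\|k\|)^{-(d-1)/2})$; see Stein [15], Chapter VIII, §3. The stationary phase proof gives this bound uniformly for smooth compact families. We apply it to

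$$J(E,k)=\int_{H=E}e^{-\mathrm ik\cdot\theta}\,\frac{d\sigma}{\|\nabla H\|_2},$$

where $d\sigma$ is surface measure. Differentiation with respect to $E$ replaces the integrand $u=e^{-\mathrm ik\cdot\theta}$ by $\operatorname{div}(u\nabla H/\|\nabla H\|_2^2)$. Each differentiation thus produces at most one factor linear in $k$, and

$$|\partial_E^jJ(E,k)|\lesssim(1+\|k\|)^{j-(d-1)/2}\qquad(0\le j\le p).\tag{20}$$

Fix a smooth real function $\Phi$, supported in $(-E_0,E_0)$, such that $\int s^j\Phi(s)\,ds$ equals $1$ for $j=p$ and $0$ for all other $j\in\{0,\dots,2p\}$. On the infinite grid we define the real sequence

$$w_k=\int_{[0,2\pi]^d}\Phi(H/h)\,e^{-\mathrm ik\cdot\theta}\,d\theta.$$

By the coarea formula,

$$(A^jw)_k=h^{j+1}\int s^j\Phi(s)J(hs,k)\,ds.$$

For $j=0$ and $j=p+1$, the function $s^j\Phi(s)$ annihilates all polynomials of degree less than $p$. Using (20) with and without Taylor's formula, we find for these two values of $j$

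$$|(A^jw)_k|\lesssim h^{j+1}(1+\|k\|)^{-(d-1)/2}\min\big(1,h(1+\|k\|)\big)^p\le h^{j+1+\eta}.$$

The last step uses $\min(1,t)^p\le t^\eta$. Thus $\|w\|$ and $\|ASw\|/\Delta$ are both $O(h^{1+\eta})$. On the other hand,

$$(Sw)_0=h^{p+1}\big(J(0,0)+O(h)\big),\qquad J(0,0)>0.$$

All these sequences are summable, since their symbols are smooth. The estimates therefore persist after periodization with sufficiently large $N$. Now (6) gives $\omega_p\gtrsim h^{p-\eta}$ for small $h$. The remaining values of $\Delta$ follow since $\omega_p$ is nondecreasing in $\Delta$. □

Thus the deconvolution of sequences with a short kernel obeys the same pointwise error law as numerical differentiation. For images, a fixed five-point blur already costs half an order of smoothness, and variable coefficients cost another half.

For $p\ge2$ and general sparsity graphs, we have only the upper bound of Theorem 4.1. An analogue of Theorem 3.1 for this case remains open.

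## REFERENCES

[1] R. Alaifari, G. S. Alberti and T. Gauksson, *On $L^\infty$ stability for wave propagation and for linear inverse problems*, arXiv:2410.11467, 2024.

[2] H. Berestycki, L. Caffarelli and L. Nirenberg, *Further qualitative properties for elliptic equations in unbounded domains*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 25 (1997), pp. 69–94.

[3] S. Boyd and J. Doyle, *Comparison of peak and RMS gains for discrete-time systems*, Systems Control Lett. 9 (1987), pp. 1–6.

[4] H. Brakhage, *On ill-posed problems and the method of conjugate gradients*, in Inverse and Ill-Posed Problems, H. W. Engl and C. W. Groetsch, eds., Academic Press, Boston 1987, pp. 165–175.

[5] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973), pp. 251–270.

[6] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, Berlin 1987.

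[7] C. W. Groetsch, *Uniform convergence of regularization methods for Fredholm equations of the first kind*, J. Austral. Math. Soc. Ser. A 39 (1985), pp. 282–286.

[8] C. S. Herz, *Spectral synthesis for the circle*, Ann. of Math. 68 (1958), pp. 709–712.

[9] A. Jensen and S. Nakamura, *$L^p$-mapping properties of functions of Schrödinger operators and their applications to scattering theory*, J. Math. Soc. Japan 47 (1995), pp. 253–273.

[10] E. R. Liflyand, *Lebesgue constants of multiple Fourier series*, Online J. Anal. Comb. 1 (2006).

[11] C. A. Micchelli and T. J. Rivlin, *A survey of optimal recovery*, in Optimal Estimation in Approximation Theory, Plenum, New York 1977, pp. 1–54.

[12] A. Neumaier, *Solving ill-conditioned and singular linear systems: A tutorial on regularization*, SIAM Review 40 (1998), pp. 636–666.

[13] L. Schwartz, *Sur une propriété de synthèse spectrale dans les groupes non compacts*, C. R. Acad. Sci. Paris 227 (1948), pp. 424–426.

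[14] C. E. Shin and Q. Sun, *Polynomial control on stability, inversion and powers of matrices on simple graphs*, arXiv:1705.07385, 2017.

[15] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton Univ. Press, Princeton 1993.

[16] N. Th. Varopoulos, *Spectral synthesis on spheres*, Proc. Cambridge Philos. Soc. 62 (1966), pp. 379–387.

[17] F. Weidling, B. Sprung and T. Hohage, *Optimal convergence rates for Tikhonov regularization in Besov spaces*, arXiv:1803.11019, 2018.
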